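# Size-Independent Transient Guarantees for Two-Dimensional Power Networks with Underdamped Generators and Small Marginal Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of droop-controlled inverters with subcritical line angles, the maximum frequency deviation never increases. Underdamped generators destroy this property. We prove that it survives up to a constant factor, independent of the number of buses, on graphs of at most quadratic growth. The result holds for the nonlinear model with any mix of inverters, generators, and strictly passive linear controls, and it needs no overdamping. It assumes parameters in fixed ranges, subcritical angles, small marginal line losses, and a small initial deviation at each bus, with thresholds independent of network size. Under the same assumptions, the transient stability margin for step disturbances is at least a fixed fraction of the static power flow margin. If every line also has a resistance-to-reactance ratio bounded away from zero, then lightly loaded networks tolerate a simultaneous disturbance of fixed size at every bus. Examples show that the growth and loss assumptions cannot be dropped. The constants are qualitative and are not meant for numerical use.

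## I. Introduction

A power system is transiently stable if it returns to synchronous operation after a disturbance. Operators also need frequencies and line flows to stay within limits along the way. These limits apply to each bus and each line, while a disturbance may affect every bus at once. A guarantee for large grids should therefore be stated in the maximum norm, and it should not deteriorate as the grid grows.

Such guarantees are scarce when inertia and line losses occur together. Energy functions and their generalizations certify lossless swing dynamics [2], [3], and passivity extends this approach to richer bus models [4]. No general energy function exists once lines have resistance [5]. Lossy networks can be treated by singular perturbation when inertia is small [6], and overdamped networks preserve a partial order [7]. Local tests that do not depend on network size are available for linearized models [8], [9]. Peak bounds for nonlinear models can be computed one network at a time [10].

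Smith, Jafarpour, and Bullo [1] found a maximum-norm theory for droop-controlled inverters. They showed that the largest frequency deviation is non-increasing while line angles are subcritical, even with losses. This reduces transient stability to a static problem on the boundary of the safe set. They closed by asking how legacy high-inertia generators change the picture, and by calling for models with other types of generators.

The difficulty is that an underdamped generator overshoots its neighbors. If overshoots compound from one bus to the next, as in string instability [11], then no bound survives in a large network. A bound over each finite time window does not exclude this, because any fixed relative error per window can accumulate without limit. We show that the overshoots do not compound in two-dimensional grids with small marginal losses.

*Contributions.* All results assume quadratic growth, strictly passive buses, and parameters in fixed ranges. The range of inertias may be arbitrarily wide, and the constants depend on it.

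Our first contribution is an approximate maximum principle (Theorem 3). While line angles are subcritical and marginal losses are small, a small initial deviation is amplified by at most a constant, for all time and for all network sizes. To our knowledge, no such bound has been published for nonlinear underdamped networks, even without losses.

Our second contribution extends the boundary certificate of [1] to these networks, at the price of that constant (Theorem 12). As a result, the static and transient margins for step disturbances agree up to a size-independent factor (Theorem 15).

Our third contribution is a size-independent margin for lightly loaded networks in which every line is lossy (Theorem 14). For first-order oscillator chains and lattices, the stabilizing effect of non-odd coupling was identified in [12]–[14], and [15] observed that losses can increase transfer capacity. The new content here is control of the entire transient in the presence of inertia.

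The proof applies a Lyapunov function to the adjoint of the frequency dynamics. Testing a nonlinear equation against its adjoint follows Evans [16]. We also use versions of Kato's inequality [17] and of Moser's logarithmic test function [18]. Maximum-norm stability without positivity is classical for linear difference schemes with constant coefficients [19], where Fourier analysis in space is available.

*Organization.* Section II states the model. Section III proves the frequency bound and the certificate. Section IV treats networks in which every line is lossy. Section V compares static and transient margins and gives the counterexamples. Two technical lemmas are proved in the Appendix.

## II. Preliminaries and Problem Statement

### A. Notation

*Graphs.* The network is a connected graph $G=(\mathcal V,\mathcal E)$ with $n\ge2$ buses and incidence matrix $B$. We write $j\sim i$ for adjacent buses, and $\mathcal B(i,R)$ for the set of buses within graph distance $R$ of $i$.

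*Angles.* For $\theta\in\mathbb T^n$, the vector $B^\top\theta$ lists the line angles, taken in $[-\pi,\pi)$. Given limits $\gamma_e\in(0,\frac\pi2)$, let
$$\Delta(\gamma)=\{\theta: |(B^\top\theta)_e|<\gamma_e\text{ for all }e\}.$$
The *winding vector* $u$ of $\theta$ lists the sums of line angles around a cycle basis, divided by $2\pi$. The *winding cell* $\Omega_u$ is the set of states with winding vector $u$ [20]. The winding vector is constant along paths in $\operatorname{cl}\Delta(\gamma)$. The line angles of two states in one cell differ by $B^\top x$ for some $x\in\mathbb R^n$.

### B. Model

*Branch Model.* Line $e=\{i,j\}$ has strength $a_e>0$ and loss angle $\phi_e$, where $\tan\phi_e$ is its resistance-to-reactance ratio. Voltage magnitudes are constant. Up to constants that we absorb into the injections, the power leaving bus $i$ is
$$g_i(\theta)=\sum_{e=\{i,j\}}a_e\big(\sin(\theta_i-\theta_j-\phi_e)+\sin\phi_e\big).$$

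*Bus Model.* We work in a frame rotating at the nominal frequency, so $v=\dot\theta$ is the frequency deviation. Bus $i$ responds to frequency through the operator
$$\Phi_iy=m_i\dot y+d_iy+b_i*y,\qquad (b_i*y)(t)=\int_0^\infty b_i(\tau)y(t-\tau)\,d\tau .$$
Droop inverters and frequency-dependent loads have $m_i=0$ and $b_i=0$. Generators have $m_i>0$. The kernel $b_i$ represents governors, turbines, or inverter filters.

*Dynamics.* With constant post-fault injections $p\in\mathbb R^n$, the system is
$$\dot\theta_i=v_i,\qquad \Phi_iv_i=p_i-g_i(\theta),\qquad t\ge0.\tag{1}$$
The initial data are $\theta(0)$, a bounded history $v(t)$ for $t<0$, and $v_i(0)$ at buses with $m_i>0$. The *initial deviation* $\delta_0$ is the larger of $\|p-g(\theta(0))\|_\infty$ and the supremum of the magnitudes of these frequency data.

*Assumptions.* Fix any $K\ge2$. Throughout, we assume the following.

- **(A1)** *Quadratic growth.* $|\mathcal B(i,R)|\le KR^2$ for all $i$ and $R\ge1$.
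- **(A2)** *Strict passivity.* $0\le m_i\le K$ and $d_i\le K$. The kernel $b_i$ is $C^1$, with $|b_i(\tau)|+|b_i'(\tau)|\le Ke^{-\tau/K}$. For all real $\omega$,
$$d_i+\int_0^\infty b_i(\tau)\cos(\omega\tau)\,d\tau\ge1/K .$$
- **(A3)** *Lines.* $1/K\le a_e\le K$ and $0\le\phi_e\le\frac\pi2-\frac2K$.

Assumption (A1) holds, with $K$ independent of $n$, when buses lie in the plane with bounded density and lines have bounded length. It bounds all degrees by $K$. Letting $\omega\to\infty$ in (A2) gives $d_i\ge1/K$, so (1) is a Lipschitz Volterra system with unique global solutions.

The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line.

We will use two consequences of (A1). For a bus $i$ and $R\ge2$, define
$$\psi_k=\max\Big\{0,\,1-\frac{\log\max\{1,\operatorname{dist}(i,k)\}}{\log R}\Big\}.$$
This cutoff equals one on $\mathcal B(i,1)$ and vanishes outside $\mathcal B(i,R)$. Summing over dyadic shells gives, for $0<\mu\le1$,
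$$\sum_{\{k,l\}\in\mathcal E}(\psi_k-\psi_l)^2\le\frac C{\log R},\qquad \sum_ke^{-\mu\operatorname{dist}(i,k)}\le\frac C{\mu^2}.\tag{2}$$

*Limitations of the Model.* As in [1], we neglect voltage and line dynamics. Lines are reciprocal, and every bus has some damping. Our constants depend very poorly on $K$, so the results describe scaling with network size and do not give usable operating limits.

### C. Problem Statement

A state $\theta$ is *synchronous* with frequency $\omega_{\rm syn}$ if $p_i-g_i(\theta)=k_i\omega_{\rm syn}$ for all $i$, where $k_i=d_i+\int_0^\infty b_i\ge1/K$.

**Definition 1 (Desired Properties).** Given angle limits $\gamma$ and a tolerance $\bar\delta$, we consider three properties of a trajectory of (1).

- **(P1)** *Transient stability.* The line angles and frequencies converge to those of a synchronous state in $\Delta(\gamma)$.
- **(P2)** *Angle constraint.* $\theta(t)\in\Delta(\gamma)$ for all $t\ge0$.
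- **(P3)** *Frequency, power, and ramping constraints.* The maximum norms of $v$, $p-g(\theta)$, and $\frac d{dt}g(\theta)$ never exceed $\bar\delta$.

The loss on a line at angle $y$ is $2a_e\sin\phi_e(1-\cos y)$, so its marginal loss is $2a_e\sin\phi_e\sin y$.

**Definition 2 (Admissible Limits).** The vector $\gamma$ is *$\eta$-admissible* if, for every line,
$$0<\gamma_e\le\tfrac\pi2-\phi_e-\tfrac1K\qquad\text{and}\qquad\sin\gamma_e\sin\phi_e\le\eta .$$

The second condition is vacuous for lossless lines. We seek conditions for (P1)–(P3) whose constants depend on $K$ alone.

## III. Main Theoretical Results

### A. Maximum Frequency Deviation

**Theorem 3 (Approximate Maximum Principle).** There are $\eta,\delta_*,C_0>0$, depending only on $K$, with the following property. Assume (A1)–(A3), and let $\gamma$ be $\eta$-admissible. If a trajectory of (1) has $\delta_0\le\delta_*$ and $\theta(t)\in\operatorname{cl}\Delta(\gamma)$ on $[0,T]$, then on that interval
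$$\|v\|_\infty+\|p-g(\theta)\|_\infty+\big\|\tfrac d{dt}g(\theta)\big\|_\infty\le C_0\delta_0 .\tag{3}$$
If the hypothesis holds for every $T$, then also $\int_0^\infty\|B^\top v\|_2^2\,dt<\infty$.

The proof occupies Sections III-A to III-C. Differentiating (1) gives, for $t>0$,
$$\Psi_iv_i+(Lv)_i=0,\qquad (Lv)_i=\sum_{j\sim i}w_{ij}(t)(v_i-v_j),\tag{4}$$
where $w_{ij}=a_e\cos(\theta_i-\theta_j-\phi_e)$ and
$$\Psi_iy=m_i\ddot y+d_i\dot y+\int_0^\infty b_i'(\tau)\big(y(t-\tau)-y(t)\big)\,d\tau .$$
For functions that are absolutely continuous on all of $\mathbb R$, we have $\Psi_iy=\Phi_i\dot y$. We will use the product rule
$$\Psi_i(\chi y)-\chi\Psi_iy=m_i(\ddot\chi y+2\dot\chi\dot y)+d_i\dot\chi y+\int_0^\infty b_i'(\tau)\big(\chi(t-\tau)-\chi(t)\big)y(t-\tau)\,d\tau.\tag{5}$$

The proof has two small parameters. We choose $\beta$ first and then $\kappa\ll\beta$, both depending only on $K$. The constants $C$ and $c$ never depend on these parameters. Constants written $C_*$ may depend on them.

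**Lemma 4 (Weighted Passivity).** Let $\varrho>0$ have a $2\kappa$-Lipschitz logarithm, with $\kappa$ small, and let $t_1\le\infty$. If $y$ and $m_i\dot y$ lie in $L^2((-\infty,t_1),\varrho\,dt)$, then
$$\int_{-\infty}^{t_1}\varrho\,y\,\Phi_iy\ge\frac1{2K}\int_{-\infty}^{t_1}\varrho\,y^2 .$$

*Proof.* Let $\tilde y=\varrho^{1/2}y\,\mathbf 1_{t<t_1}$. Integration by parts shows that the inertial term is at least $-K\kappa\int\tilde y^2$. By Plancherel's theorem and (A2),
$$\int\tilde y\,(d_i\tilde y+b_i*\tilde y)\ge K^{-1}\int\tilde y^2 .$$
Moving $\varrho^{1/2}$ through the convolution costs at most $\int|b_i(\tau)|(e^{\kappa\tau}-1)d\tau\int\tilde y^2\le C\kappa\int\tilde y^2$. ∎

Let $M(t)=\max\{\delta_0,\sup_{[0,t]}\|v\|_\infty\}$.

**Lemma 5 (Short-Time Bounds).** Every trajectory satisfies $M(2)\le C\delta_0$. Moreover, $m_i|\dot v_i(t)|\le CM(t)$ for $t>0$, and $|\dot v_i(t)|\le C_1M(t)$ for $t\ge\frac12$, where $C_1\ge1$ depends only on $K$.

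*Proof.* Write $m_i\dot v_i+d_iv_i=y_i$, with $y_i=p_i-g_i(\theta)-b_i*v_i$. Then
$$|v_i(t)|\le\delta_0+K\sup_{[0,t]}|y_i|,\qquad |y_i(t)|\le C\delta_0+C\int_0^t\|v\|_\infty .$$
Grönwall's inequality gives the first claim.

Next, $m_i\ddot v_i+d_i\dot v_i=\dot y_i$ and $|\dot y_i|\le CM(t)$, which settles the case $m_i=0$. If $m_i>0$, then $m_i|\dot v_i(0^+)|\le C\delta_0$, so
$$|\dot v_i(t)|\le CM(t)+C\delta_0\,m_i^{-1}e^{-t/(Km_i)} .$$
The factor $m_i^{-1}e^{-t/(Km_i)}$ is at most $\min\{1/m_i,K/t\}$. ∎

### B. Groundwork: The Adjoint System

Set $\eta=\kappa^2/(2K)$. Fix $T\ge2$ such that $\theta(t)\in\operatorname{cl}\Delta(\gamma)$ on $[0,T]$ and $M:=M(T)\le\kappa^2/(2K)$. Define $\alpha_{ij}(s)=w_{ij}(T-s)$ on $[0,T]$, and extend it by constants to $\mathbb R$. Since $|\dot w_{ij}|\le K|v_i-v_j|$, admissibility gives
$$c\le\alpha_{ij}\le K,\qquad|\alpha_{ij}-\alpha_{ji}|\le\kappa^2,\qquad|\alpha_{ij}'|\le\kappa^2 .\tag{6}$$
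Write $\sigma_{ij}=(\alpha_{ij}+\alpha_{ji})/2$.

Fix, once and for all, a smooth $f\ge0$ of integral one, supported in $(0,\frac1{2C_1})$. Choose a bus $o$, and set $f_o=f$ and $f_i=0$ for $i\ne o$. The *adjoint system* is
$$\Psi_iz_i+\sum_{j\sim i}(\alpha_{ij}z_i-\alpha_{ji}z_j)=f_i,\qquad z(s)=0\text{ for }s\le0 .\tag{7}$$

By duality, a maximum-norm bound on $v$ follows from an $\ell^1$ bound on $z$. For pure droop control this is immediate, because $z\ge0$ and $\sum_id_iz_i$ is conserved once $f$ has ended. With inertia, $z$ can change sign. Our remedy is to replace $|z_i|$ with an $L^2$ norm over a long time window.

**Lemma 6 (Growth of the Adjoint).** The functions $z_i$, $z_i'$, $z_i''$, and $m_iz_i'''$ lie in $L^2(e^{-\kappa s}ds)$.

*Proof.* Multiply (7) by $e^{-\kappa s}z_i'$, sum over $i$, and integrate over $(0,s_1)$. The symmetric part of the coupling contributes a nonnegative amount, since $e^{-\kappa s}\sigma_{ij}$ is non-increasing. In the weighted $L^2$ norm on $(0,s_1)$, Lemma 4 therefore gives $\|z'\|\le C\|f\|+C\kappa^2\|z\|$.

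Integration by parts gives $\|z\|\le(2/\kappa)\|z'\|$. Hence $\|z\|$ and $\|z'\|$ are bounded uniformly in $s_1$. For the remaining derivatives, solve (7) and its derivative for their highest-order terms. ∎

*Windows.* Let $\rho(\xi)=\exp(-2\kappa\sqrt{1+\xi^2})$ and $H=L^2(\mathbb R,\rho\,d\xi)$. From now on, unmarked norms and inner products are those of $H$. Translation by $\tau$ has norm at most $e^{\kappa|\tau|}$ on $H$, and
$$|\langle y,y'\rangle|\le\kappa\|y\|^2\qquad\text{whenever }y,y'\in H.\tag{8}$$

Let $\mathbf z_i(s)=z_i(s+\cdot)\in H$, and define $\mathbf f_i(s)$ likewise. Split $\mathbf z_i$ into a magnitude and a direction:
$$r_i=\|\mathbf z_i\|,\qquad\nu_i=\mathbf z_i/r_i .$$
Either $r_i>0$ for all $s$, or $z_i\equiv0$. In the latter case, let $\nu_i$ be any fixed unit vector.

On these objects, a dot denotes $d/ds$ and a prime denotes $d/d\xi$. If $r_i>0$, set $\ell_i=\dot r_i/r_i$. Since $\dot{\mathbf z}_i=\mathbf z_i'$, we obtain from (8) that
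$$|\ell_i|\le\kappa,\qquad r_i\dot\nu_i=\mathbf z_i'-\ell_i\mathbf z_i,\qquad\langle\dot\nu_i,\nu_i\rangle=0 .\tag{9}$$

Applying Lemma 4 to (7) and to its derivative gives
$$\|\mathbf z_i'\|\le C\!\!\sum_{k\in\mathcal B(i,1)}\!\!r_k+C\|\mathbf f_i\|,\qquad\|\mathbf z_i''\|\le C\!\!\sum_{k\in\mathcal B(i,1)}\!\!(r_k+\|\mathbf z_k'\|)+C\|\mathbf f_i'\| .\tag{10}$$

Freezing the coefficients at time $s$ turns (7) into an identity in $H$:
$$\Psi_i\mathbf z_i+\sum_{j\sim i}\big(\alpha_{ij}(s)\mathbf z_i-\alpha_{ji}(s)\mathbf z_j+J_{ij}\big)=\mathbf f_i .\tag{11}$$
Here $J_{ij}=-J_{ji}$ is the error
$$J_{ij}=\big(\alpha_{ij}(s+\cdot)-\alpha_{ij}(s)\big)\mathbf z_i-\big(\alpha_{ji}(s+\cdot)-\alpha_{ji}(s)\big)\mathbf z_j .$$
Pairing (11) with $\nu_i$ yields
$$\langle\nu_i,\Psi_i\mathbf z_i\rangle+\sum_{j\sim i}(\alpha_{ij}r_i-\alpha_{ji}r_j)=\Lambda_i,\tag{12}$$
where
$$\Lambda_i=\langle\nu_i,\mathbf f_i\rangle-\sum_{j\sim i}\Big(\tfrac12\alpha_{ji}r_j\|\nu_i-\nu_j\|^2+\langle\nu_i,J_{ij}\rangle\Big).$$

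For $e=\{i,j\}$, define the *dissipation*, *production*, and *freezing error*
$$D_e=(r_i+r_j)\|\nu_i-\nu_j\|^2,\qquad P_i=r_i\|\dot\nu_i\|^2,\qquad E_e=\frac{\|J_{ij}\|^2}{r_i+r_j},$$
with $0/0=0$. Let $D$, $P$, and $E$ be their totals, and set
$$I=\|\mathbf f_o\|+\|\mathbf f_o'\|\le Ce^{-\kappa|s|},\qquad Z=D+P+E+I .$$
Integration by parts gives $P_i\le\|\mathbf z_i''\|+2\kappa\|\mathbf z_i'\|$. By Lemma 6, both $r_i$ and $Z$ are therefore $O(e^{\kappa s/2})$ for each fixed network. This justifies the integrations from $-\infty$ below.

Call a line *$\beta$-rough* at time $s$ if $|r_i-r_j|>\beta\max\{r_i,r_j\}$. Call a bus $\beta$-rough if it meets such a line. The next two lemmas hold at each fixed $s$.

**Lemma 7 (Rough Lines Carry Little Mass).** For each $\beta\in(0,\frac12]$ there is $A(\beta)$, depending only on $K$ and $\beta$, such that for all $\kappa$ small in terms of $K$ and $\beta$,
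$$\sum_{\{i,j\}\ \beta\text{-rough}}(r_i+r_j)\le A(\beta)\,Z .$$

**Lemma 8 (Dissipation Dominates Production).** If $\beta$ is small, and $\kappa$ is small in terms of $K$ and $\beta$, then
$$P\le C\beta D+CE+C_*I .$$

Both proofs are in the Appendix. The small factor $\beta$ in Lemma 8 is what replaces an overdamping assumption.

### C. Lyapunov Function

Our Lyapunov function is $\sum_i\Phi_ir_i$, which is comparable to $\sum_ir_i$. Differentiate $\mathbf z_i=r_i\nu_i$ twice, and use $\langle\nu,\tilde\nu\rangle=1-\frac12\|\nu-\tilde\nu\|^2$ for unit vectors. This gives $\Psi_ir_i=\langle\nu_i,\Psi_i\mathbf z_i\rangle+\Gamma_i$, where
$$\Gamma_i=m_iP_i+\tfrac12\int_0^\infty b_i'(\tau)\,r_i(s-\tau)\,\|\nu_i(s)-\nu_i(s-\tau)\|^2\,d\tau .$$
Thus the nonnegative vector $r$ solves the adjoint system with a new right-hand side:
$$\Psi_ir_i+\sum_{j\sim i}(\alpha_{ij}r_i-\alpha_{ji}r_j)=\Lambda_i+\Gamma_i .\tag{13}$$

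By (9) and Cauchy–Schwarz, $r_i(s-\tau)\|\nu_i(s)-\nu_i(s-\tau)\|^2\le\tau e^{\kappa\tau}\int_{s-\tau}^sP_i$. Hence, for every $s_1$,
$$\int_{-\infty}^{s_1}\sum_i|\Gamma_i|\le C\int_{-\infty}^{s_1}P .\tag{14}$$

We now show that the following two quantities control each other:
$$N=\sup_{s\le T}\sum_ir_i(s)+\int_{-\infty}^TZ\,ds,$$
$$Q=\int_0^T\sum_{\{i,j\}\in\mathcal E}(r_i+r_j)(T-t)\,\big(v_i(t)-v_j(t)\big)^2\,dt .$$

**Lemma 9 (Mass of the Adjoint).** $N\le C_*(1+Q)$.

*Proof.* Sum (13) over $i$. The coupling on the left cancels. Since $J$ is antisymmetric,
$$\sum_i\Lambda_i\le I-cD+\sqrt{DE}.$$
Also $\Psi_ir_i=\frac d{ds}\Phi_ir_i$, and (9) gives $\Phi_ir_i\ge(k_i-C\kappa)r_i\ge r_i/(2K)$. Integrating and using (14), we find
$$\sum_ir_i(s_1)+\int_{-\infty}^{s_1}D\le C\int_{-\infty}^{s_1}(I+E+P).$$
For small $\beta$, Lemma 8 lets us absorb $P$. Hence $N\le C_*+C\int_{\mathbb R}E$.

It remains to bound $\int E$. By Cauchy–Schwarz, with $t$ ranging between $s$ and $\xi$,
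$$\big(\alpha_{ij}(\xi)-\alpha_{ij}(s)\big)^2\le\frac2\kappa\int\alpha_{ij}'(t)^2e^{\kappa|t-s|/2}\,dt .$$
For such $t$ we have $\rho(\xi-s)\le C\rho(\xi-t)e^{-2\kappa|t-s|}$ and $r_i(s)\ge e^{-\kappa|t-s|}r_i(t)$. Integrate first in $\xi$ and then in $s$. Whenever $r_i>0$, this gives
$$\iint\frac{\rho(\xi-s)\big(\alpha_{ij}(\xi)-\alpha_{ij}(s)\big)^2z_i(\xi)^2}{r_i(s)}\,d\xi\,ds\le\frac C{\kappa^2}\int r_i(t)\,\alpha_{ij}'(t)^2\,dt .$$
Finally, $\alpha_{ij}'$ vanishes outside $[0,T]$, and $|\dot w_{ij}|\le K|v_i-v_j|$. Therefore $\int E\le C_*Q$. ∎

**Lemma 10 (Weighted Frequency Differences).** $Q\le C_*M^2N$.

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac12]$ and $\chi=1$ on $[1,\infty)$. Let $y(t)=\chi(t)\chi(T-t)v(t)$ and $R_i(t)=r_i(T-t)$. Define $\tilde Q$ like $Q$, with $y$ in place of $v$. Then $Q\le\tilde Q+CM^2N$.

Let $F_i=\Psi_iy_i+(Ly)_i$. By (4), (5), and Lemma 5,
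$$|y_i|\le M,\qquad|\dot y_i|\le CM,\qquad\int_0^T\|F\|_\infty\,dt\le CM .$$

*Step 1: time derivatives.* Multiply $\Phi_i\dot y_i+(Ly)_i=F_i$ by $R_i\dot y_i$, sum, and integrate. Lemma 4 applies with weight $R_i$, unless $R_i\equiv0$. Each line contributes the integral of
$$\tfrac12R_iw_{ij}\tfrac d{dt}(y_i-y_j)^2+(R_iw_{ij}-R_jw_{ji})(y_i-y_j)\dot y_j .$$
After integration by parts, the first terms total at most $C\kappa\tilde Q$ in magnitude.

When the line is not $\beta$-rough, the second term is at most $C\beta R_j\big((y_i-y_j)^2+\dot y_j^2\big)$ in magnitude. When it is rough, the bound is $CM^2(R_i+R_j)$, and Lemma 7 applies. Absorbing the $\dot y_j^2$ terms, we obtain
$$\sum_i\int R_i\dot y_i^2\le C\beta\tilde Q+C_*M^2N .\tag{15}$$

*Step 2: line differences.* Direct expansion gives
$$\Psi_i(y_i^2)+(Ly^2)_i=2y_iF_i+2m_i\dot y_i^2+\int_0^\infty b_i'(\tau)\big(y_i(t-\tau)-y_i(t)\big)^2d\tau-\sum_{j\sim i}w_{ij}(y_i-y_j)^2 .$$
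Multiply by $R_i$, sum, and integrate over $\mathbb R$. On the right, the first term is at most $CM^2N$. The next two are at most $C\sum_i\int R_i\dot y_i^2$, by the argument for (14). The last is at most $-c\tilde Q$.

On the left, move the operators onto $R$. By (13), the result is
$$\int_0^T\sum_iy_i(T-s)^2\,(\Lambda_i+\Gamma_i)(s)\,ds .$$
The terms without $J$ total at most $CM^2N$ in magnitude. On each line, the terms with $J$ combine into
$$|\langle y_i^2\nu_i-y_j^2\nu_j,J_{ij}\rangle|\le\big(M^2\|\nu_i-\nu_j\|+2M|y_i-y_j|\big)\|J_{ij}\| ,$$
so they total at most $M^2N+2M(\tilde QN)^{1/2}$. Together with (15), this gives
$$c\tilde Q\le C\beta\tilde Q+C_*M^2N+2M(\tilde QN)^{1/2}.$$
For small $\beta$, the claim follows. ∎

*Proof of Theorem 3.* Fix $\beta$ and then $\kappa$ so that Lemmas 4–10 hold. Lemmas 9 and 10 give $N\le C_*(1+M^2N)$, and $N$ is finite. Hence there is $M_*\in(0,\kappa^2/(2K)]$, depending only on $K$, such that
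$$M\le M_*\quad\Longrightarrow\quad N+Q\le C_* .\tag{16}$$

*The frequency bound.* Assume $M\le M_*$. Now let $y=\chi v$ and $F_i=\Psi_iy_i+(Ly)_i$. By (5), $F$ involves $v$ only at times at most one. Lemma 5 thus gives $\|F(t)\|_\infty\le C\delta_0e^{-t/K}$. Pairing with (7) and using Cauchy–Schwarz, we get
$$\Big|\int f(s)\,v_o(T-s)\,ds\Big|=\Big|\sum_i\int_0^Tz_i(T-t)F_i(t)\,dt\Big|\le C\delta_0\sum_ir_i(T)\le C_*\delta_0 .$$
By Lemma 5 and the choice of $f$, the integral on the left is within $M/2$ of $v_o(T)$.

The same argument applies to every bus $o$ and every final time in $[2,T]$. Together with $M(2)\le C\delta_0$, it gives $M\le M/2+C_*\delta_0$. So $M(T)\le M_*$ implies $M(T)\le C_2\delta_0$, where $C_2$ depends only on $K$.

Choose $\delta_*$ so that $C_2\delta_*<M_*$ and so that $\delta_0\le\delta_*$ implies $M(2)<M_*$. Since $M(\cdot)$ is continuous, it cannot reach $M_*$ while $\theta\in\operatorname{cl}\Delta(\gamma)$. This bounds $v$ in (3). The other two terms are bounded using (1), Lemma 5, and $\frac d{dt}g(\theta)=Lv$.

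*Square integrability.* Here constants may depend on $n$, but not on $T$. Summing (7) shows that $\sum_i\Phi_iz_i=1$ on $[1,\infty)$. Taking window norms and using (10), we get $\sum_ir_i+I\ge c$ for $s\ge1$. Thus $\max_ir_i\ge c/n$ for $s\ge C_*$.

Fix such an $s$. If no line is $\beta$-rough, then every $r_i$ is at least $2^{-n}c/n$. Otherwise, the rough bus nearest to a maximizer of $r$ satisfies this bound, and Lemma 7 bounds $Z(s)$ from below. In either case, $\|B^\top v(T-s)\|_2^2$ is at most a constant times the sum of $Z(s)$ and the integrand of $Q$. By (16), $\int_0^T\|B^\top v\|_2^2$ is bounded uniformly in $T$. ∎

### D. Set-Theoretic Certificate

From now on, $\eta$, $\delta_*$, and $C_0$ are the constants of Theorem 3. We need uniqueness of synchronous states within a winding cell; see [15], [20] for results of this kind.

**Lemma 11 (Uniqueness).** If $\gamma$ is $\eta$-admissible, then all synchronous states in $\operatorname{cl}\Delta(\gamma)\cap\Omega_u$ have the same line angles and frequency.

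*Proof.* Let $\theta$ and $\tilde\theta$ be two such states, with frequencies $\omega$ and $\tilde\omega$. Their line angles differ by $B^\top x$. By the mean value theorem, $g(\theta)-g(\tilde\theta)=\bar Lx$, where $\bar L$ is a directed Laplacian with positive weights on $G$. Thus $(\bar Lx)_i=k_i(\tilde\omega-\omega)$. Evaluating at a maximizer and at a minimizer of $x$ gives $\omega=\tilde\omega$. Then $\bar Lx=0$, so $x$ is constant. ∎

Define the smallest power mismatch on the boundary of the safe set:
$$V^*(\gamma,u)=\min\{\|p-g(\theta)\|_\infty:\theta\in\partial\Delta(\gamma)\cap\Omega_u\}.$$
This quantity does not involve the bus dynamics. Up to scaling by the droop coefficients, it is the boundary minimum in the robustness analysis of [1], where it is bounded from below by a mixed-integer linear program.

**Theorem 12 (Certificate with Inertia).** Assume (A1)–(A3), and let $\gamma$ be $\eta$-admissible. Suppose that $\theta(0)\in\Delta(\gamma)\cap\Omega_u$ and
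$$\delta_0\le\delta_*,\qquad C_0\delta_0<V^*(\gamma,u).$$
Then the trajectory satisfies (P1)–(P3) with $\bar\delta=C_0\delta_0$.

*Proof.* At a first exit time from $\Delta(\gamma)$, the state would lie in $\partial\Delta(\gamma)\cap\Omega_u$. Then (3) would contradict the definition of $V^*$. This proves (P2), and (P3) follows from (3).

For (P1), note that $B^\top v$ is square integrable and, by Lemma 5, Lipschitz on $[\frac12,\infty)$. Hence $B^\top v\to0$. Any sequence of times tending to infinity therefore has a subsequence $t_k$ with $\theta(t_k)\to\theta^\infty$ and $v(t_k+\cdot)\to y(\cdot)\mathbf 1_n$ locally uniformly. Here $y$ is bounded and Lipschitz.

Passing to the limit in (1) gives $\Phi_iy=p_i-g_i(\theta^\infty)$ on $\mathbb R$. Thus $\Phi_i\dot y=0$, and Lemma 4 with $\varrho=\rho$ gives $\dot y=0$. So $\theta^\infty$ is synchronous with frequency $y$. By Lemma 11, all such limits have the same line angles and frequency. Finally, $\|p-g(\theta^\infty)\|_\infty\le C_0\delta_0<V^*$, so $\theta^\infty\in\Delta(\gamma)$. ∎

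## IV. Improved Guarantees for Lossy Networks

In a lossless network, $V^*$ can vanish as $n$ grows, because small injections from many buses can gather on one line. In a lossy two-dimensional network, this power is dissipated before it gathers.

**Lemma 13 (Small Injections Force Small Angles).** Suppose that $\phi_e\ge1/K$ for every line. Let $0<\varepsilon\le\frac1{16}$. If $\theta\in\mathbb T^n$ satisfies $g_i(\theta)\le\varepsilon$ for all $i$, then
$$\|B^\top\theta\|_\infty^2\le C/\log(1/\varepsilon).$$

*Proof.* Let $y=B^\top\theta$. Fix a line $e_0$, and center the cutoff $\psi$ of (2) at one of its ends. Then
$$\sum_i\psi_i^2g_i=\sum_{e=(i,j)}a_e\big[(\psi_i^2-\psi_j^2)\cos\phi_e\sin y_e+(\psi_i^2+\psi_j^2)\sin\phi_e(1-\cos y_e)\big].$$
Since $\sin^2y_e\le2(1-\cos y_e)$, Young's inequality gives
$$|(\psi_i^2-\psi_j^2)\sin y_e|\le\frac{\sin\phi_e}2(\psi_i^2+\psi_j^2)(1-\cos y_e)+\frac{2(\psi_i-\psi_j)^2}{\sin\phi_e}.$$
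Keeping only the loss on $e_0$, we obtain $1-\cos y_{e_0}\le C\varepsilon R^2+C/\log R$. Take $R=\varepsilon^{-1/4}$. ∎

**Theorem 14 (Size-Independent Margin).** Assume (A1)–(A3), and suppose that $\phi_e\ge1/K$ for every line. There are $\varepsilon_*,C_3>0$, depending only on $K$, such that the following holds for $0<\varepsilon\le\varepsilon_*$. If $\|p\|_\infty\le\varepsilon$ and $\delta_0\le\varepsilon$, then the line angles and frequencies converge to those of a synchronous state, (P3) holds with $\bar\delta=C_0\varepsilon$, and
$$\|B^\top\theta(t)\|_\infty\le C_3/\sqrt{\log(1/\varepsilon)}\qquad\text{for all }t\ge0 .$$

*Proof.* The limits $\gamma_e=\min\{\eta,1/K\}$ are $\eta$-admissible. By Lemma 13, there is $\varepsilon_1>0$, depending only on $K$, such that $\|g(\theta)\|_\infty\le\varepsilon_1$ implies $\theta\in\Delta(\gamma)$. Hence $V^*(\gamma,u)\ge\varepsilon_1-\varepsilon$, where $u$ is the initial winding vector.

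Since $\|g(\theta(0))\|_\infty\le2\varepsilon$, Theorem 12 applies once $\varepsilon_*$ is small. It gives $\|g(\theta(t))\|_\infty\le(C_0+1)\varepsilon$, and Lemma 13 then bounds the angles. ∎

In particular, the theorem applies whenever the injections, the initial line angles, and the initial frequency data are below a threshold that depends only on $K$. These conditions and (A1)–(A3) survive the removal of any set of lines. The conclusion therefore also holds on every island of two or more buses left by any number of simultaneous line outages.

## V. Quantifying Robustness

### A. Static and Transient Margins

Let the network rest at nominal frequency in a state $\theta^*\in\Delta(\gamma)\cap\Omega_u$, with injections $p^*=g(\theta^*)$. At time zero, the injections step to $p$.

The *static margin* $\varepsilon_{\rm st}$ is the supremum of those $\varepsilon$ for which every $p$ with $\|p-p^*\|_\infty\le\varepsilon$ has a synchronous state in $\Delta(\gamma)\cap\Omega_u$. The *transient margin* $\varepsilon_{\rm tr}$ is the supremum of those $\varepsilon$ for which every such step produces a trajectory satisfying (P1) and (P2).

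**Theorem 15 (The Margins Are Comparable).** Assume (A1)–(A3), and let $\gamma$ be $\eta$-admissible. There is $c_0>0$, depending only on $K$, such that
$$c_0\,\varepsilon_{\rm st}\le\varepsilon_{\rm tr}\le\varepsilon_{\rm st}.$$

*Proof.* The upper bound follows from (P1), since (P2) preserves the winding vector.

For the lower bound, note that $\partial\Delta(\gamma)\cap\Omega_u$ is nonempty: rotate one bus of $\theta^*$ until a line reaches its limit. Any $\theta$ in this set is synchronous for the injections $g(\theta)$. By Lemma 11, these injections have no synchronous state in $\Delta(\gamma)\cap\Omega_u$. Hence
$$\varepsilon_{\rm st}\le\|g(\theta)-p^*\|_\infty\le4K^2 .$$
A step of size $\varepsilon$ thus has $\delta_0\le\varepsilon$ and $V^*\ge\varepsilon_{\rm st}-\varepsilon$. Theorem 12 gives the claim with $c_0=\min\{\delta_*/(4K^2),\,1/(C_0+2)\}$. ∎

### B. Role of the Assumptions

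In the following examples, $a_e=d_i=1$, $b_i=0$, and $m_i=m$.

**Example 16 (Unbounded Amplification).** No uniform constant $C_0$ exists for either of these families:

1. Lossless complete binary trees near $\theta^*=0$, with $m>\frac32$. Here only (A1) fails.
2. Paths with common loss angle $\phi$, near a state $\theta^*$ with common line angle $y\in(0,\frac\pi2-\phi)$, when $4m\sin^2y\sin^2\phi>\cos y\cos\phi$. Here only the bound on marginal losses fails.

To see this, index buses by their depth $q$, with $q=0$ in the middle. Away from the ends, the linearization at $\theta^*$ acts on functions of depth by
$$(Lv)_q=\alpha_+(v_q-v_{q+1})+\alpha_-(v_q-v_{q-1}).$$
In the first family $(\alpha_+,\alpha_-)=(2,1)$, and in the second $\alpha_\pm=\cos(y\mp\phi)$. On the infinite chain, $m\ddot v+\dot v+Lv=0$ has solutions $e^{\zeta t+\mathrm i\xi q}$ with
$$\zeta=\mathrm i(\alpha_+-\alpha_-)\xi+\big[m(\alpha_+-\alpha_-)^2-\tfrac12(\alpha_++\alpha_-)\big]\xi^2+O(\xi^3).$$
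The bracket is positive in both cases, so we can fix $\xi$ with $\operatorname{Re}\zeta>0$.

Start (1) from $\theta^*$, with $v_q(0)=\delta\cos(\xi q)$ and $p_q=g_q(\theta^*)+\delta\operatorname{Re}[(m\zeta+1)e^{\mathrm i\xi q}]$. Then $\delta_0=O(\delta)$, uniformly in $n$. Fix $t$, let $\delta\to0$, and then let the depth grow. The linear systems for the finite and infinite chains have uniformly bounded generators, and their Taylor series at $q=0$ agree to increasing order. Hence $v_0(t)/\delta\to\operatorname{Re}e^{\zeta t}$, which is unbounded in $t$.

**Example 17 (Theorem 14 Needs Losses).** On a lossless path with $n$ even, inject $\varepsilon$ at each bus of one half and $-\varepsilon$ at each bus of the other. A synchronous state must carry $n\varepsilon/2$ across the middle line, so none exists when $\varepsilon>2/n$. This is the obstruction identified in [21].

## VI. Conclusion

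We have studied how underdamped generators affect the maximum-norm theory of [1]. With quadratic growth, strictly passive buses, and small marginal losses, they cost a factor that depends on the parameter ranges but not on the number of buses. The static power flow margin then determines the transient margin for steps, up to such a factor. If every line is lossy, the margin of a lightly loaded grid is itself independent of size.

Several questions remain. Can the constants be made useful for operation? Does the frequency bound hold on all graphs of subexponential growth? Does it persist with voltage dynamics, or with grid-following buses that provide no damping?

## Appendix: Proofs of Lemmas 7 and 8

The time $s$ is fixed throughout.

*Proof of Lemma 7.* Let $Z_i=P_i+\|\mathbf f_i\|+\sum_{e\ni i}(D_e+E_e)$, so that $\sum_iZ_i\le2Z$. Let $\zeta\in(0,1)$ be a small number to be chosen, and assume $\kappa\le\zeta$.

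We first show that $r$ is nearly superharmonic. If $r_i>0$, then (9) gives $\|\mathbf z_i'\|^2\le r_iP_i+\kappa^2r_i^2$. Integrating the inertial term by parts, we find
$$|\langle\nu_i,\Psi_i\mathbf z_i\rangle|\le C\big(\|\mathbf z_i'\|^2/r_i+\|\mathbf z_i'\|\big)\le C\zeta r_i+CP_i/\zeta .$$
If $r_i=0$, the left side vanishes. Also $\|J_{ij}\|\le\zeta(r_i+r_j)+E_e/\zeta$. Therefore (6) and (12) give
$$(L_\sigma r)_i:=\sum_{j\sim i}\sigma_{ij}(r_i-r_j)\ge-C\zeta\sum_{j\in\mathcal B(i,1)}r_j-CZ_i/\zeta .$$
The left side is at most $Cr_i-c\sum_{j\sim i}r_j$. For small $\zeta$, it follows that $\sum_{j\sim i}r_j\le Cr_i+CZ_i/\zeta$. Substituting back,
$$(L_\sigma r)_i\ge-C\zeta r_i-CZ_i/\zeta .\tag{17}$$

Now let $\{i,j\}$ be $\beta$-rough, with $r_i>r_j$. Set $x_k=r_k+r_i>0$, and center the cutoff $\psi$ at $i$. Summation by parts gives
$$\sum_k\frac{\psi_k^2}{x_k}(L_\sigma x)_k=\sum_{\{k,l\}\in\mathcal E}\sigma_{kl}\Big[(\psi_k-\psi_l)^2-x_kx_l\Big(\frac{\psi_k}{x_k}-\frac{\psi_l}{x_l}\Big)^2\Big].$$
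On the line $\{i,j\}$, the subtracted term equals $(x_i-x_j)^2/(x_ix_j)\ge\beta^2/4$. Since $L_\sigma x=L_\sigma r$, we conclude from (2) and (17) that
$$c\beta^2\le\frac C{\log R}+C\zeta R^2+\frac C{\zeta r_i}\sum_{k\in\mathcal B(i,R)}Z_k .$$

Choose $R$, and then $\zeta$, so that the first two terms total at most $c\beta^2/2$. Both choices depend only on $K$ and $\beta$. Then
$$r_i+r_j\le C\beta^{-2}\zeta^{-1}\sum_{k\in\mathcal B(i,R)}Z_k .$$
Sum over the rough lines. By (A1), each $Z_k$ appears at most $K^2R^2$ times. ∎

*Proof of Lemma 8.* Let $\mathcal R$ be the set of $\beta$-rough buses, and let $P_{\mathcal R}=\sum_{i\in\mathcal R}P_i$. Choose $\lambda\in(0,\beta]$ with $9\lambda^2A(\beta)\le\beta^2/2$. Let $\mu$ be a small multiple of $\lambda$, fixed in Step 2, and let $\kappa\le\mu$. We write $\|\cdot\|_2$ and $(\cdot,\cdot)$ for the unweighted norm and inner product of $L^2(\mathbb R)$.

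*Step 1: slow and fast parts.* Let $\Pi$ be a Fourier multiplier in $\xi$ whose symbol is even, takes values in $[0,1]$, vanishes on $[-\lambda,\lambda]$, and equals one outside $[-2\lambda,2\lambda]$. We obtain it by dilating a fixed smooth symbol. Let $h=\rho^{1/2}$, so that $|h'|,|h''|\le C\kappa h$, and define
$$U_i=h\mathbf z_i,\qquad W_i=h\mathbf z_i',\qquad Y_i=\Pi W_i .$$
We have $\|U_i\|_2=r_i$ and $\|W_i-U_i'\|_2\le\kappa r_i$. Hence
$$\|W_i\|_2^2\le\kappa r_i\|W_i\|_2+\big(W_i,(1-\Pi)U_i'\big)-(Y_i',U_i)\le3\lambda r_i\|W_i\|_2+r_i\|Y_i'\|_2 .$$
Since $r_iP_i\le\|W_i\|_2^2$, it follows that
$$P_i\le9\lambda^2r_i+2\|Y_i'\|_2 .\tag{18}$$

*Step 2: the fast part decays in space.* Differentiate (7), translate by $s$, multiply by $h$, and apply $\Pi$. The result has the form
$$\Psi_kY_k+\sum_{l\sim k}\sigma_{kl}(s+\cdot)(Y_k-Y_l)=F_k .\tag{19}$$
Besides $\Pi(h\mathbf f_k')$, the right side has three kinds of terms:

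- Terms with a factor $\alpha'$ or $\alpha_{kl}-\alpha_{lk}$. These factors are at most $\kappa^2$ by (6).
- The commutator of $\Psi_k$ with $h$. By (5), its norm is at most $C\kappa(\|\mathbf z_k'\|+\|\mathbf z_k''\|)$.
- The commutators of $\Pi$ with $\sigma_{kl}$. Since $1-\Pi$ is convolution with a Schwartz kernel of width $1/\lambda$, they have operator norm at most $C\kappa^2/\lambda\le C\kappa$.

By (10), therefore,
$$\|F_k\|_2\le C\kappa\sum_{l\in\mathcal B(k,2)}r_l+CI\,\mathbf 1_{k\in\mathcal B(o,1)} .$$

Fix a bus $i$, and let $\pi_k=e^{-4\mu\operatorname{dist}(i,k)}$ and $\Sigma=\sum_k\pi_k\|Y_k'\|_2^2$. Multiply (19) by $\pi_kY_k'$, sum, and integrate. By Lemma 4, the bus terms total at least $\Sigma/(2K)$. Each line contributes the integral of
$$\tfrac12\pi_k\sigma_{kl}\big((Y_k-Y_l)^2\big)'+(\pi_k-\pi_l)\sigma_{kl}(Y_k-Y_l)Y_l' .$$
Because $\|Y_k\|_2\le\|Y_k'\|_2/\lambda$, these total at most $C(\kappa^2/\lambda^2+\mu/\lambda)\Sigma$ in magnitude. Fix $\mu/\lambda$ small enough to absorb them. Then $\|Y_i'\|_2^2\le\Sigma\le C\sum_k\pi_k\|F_k\|_2^2$.

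Let $\hat r_i=\max_ke^{-\mu\operatorname{dist}(i,k)}r_k$. Using (2), we obtain
$$\|Y_i'\|_2\le C\kappa\mu^{-2}\hat r_i+Ce^{-2\mu\operatorname{dist}(i,o)}I .\tag{20}$$

*Step 3: rough buses.* Let $i\in\mathcal R$, and let $k$ attain the maximum in $\hat r_i>0$. We claim that $k$ is $\frac\mu2$-rough. If $k=i$, this holds because $\mu\le\beta$. Otherwise, let $k'$ be the next bus on a shortest path from $k$ to $i$. Maximality gives $r_{k'}\le e^{-\mu}r_k$, which proves the claim.

By (2) and Lemma 7, $\sum_{i\in\mathcal R}\hat r_i\le C\mu^{-2}A(\mu/2)Z$ for small $\kappa$. Now sum (18) over $\mathcal R$, using (20) and Lemma 7 again:
$$P_{\mathcal R}\le\big(9\lambda^2A(\beta)+C\kappa\mu^{-4}A(\mu/2)\big)Z+C_*I\le\beta^2Z+C_*I .\tag{21}$$
The last inequality holds once $\kappa$ is small in terms of $K$ and $\beta$.

*Step 4: the remaining buses.* Let $i\notin\mathcal R$ with $r_i>0$. Write $x=r_i\dot\nu_i=\mathbf z_i'-\ell_i\mathbf z_i$, so that $\Psi_i\mathbf z_i=\Phi_ix+\ell_i\Phi_i\mathbf z_i$. Note that
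$$\mathbf z_i(\cdot-\tau)-e^{-\ell_i\tau}\mathbf z_i=-\int_0^\tau e^{-\ell_i(\tau-t)}x(\cdot-t)\,dt ,$$
and that the right side has norm at most $\tau e^{\kappa\tau}\|x\|$. Since $x\perp\mathbf z_i$, this gives $|\langle x,\Phi_i\mathbf z_i\rangle|\le C\|x\|^2$. By Lemma 4 and $|\ell_i|\le\kappa$,
$$\langle\dot\nu_i,\Psi_i\mathbf z_i\rangle\ge cP_i .$$
Integration by parts gives $|\langle\dot\nu_i,\mathbf f_i\rangle|\le\|\mathbf f_i'\|+3\kappa\|\mathbf f_i\|$.

Now pair (11) with $\dot\nu_i$. Every neighbor of $i$ has $r_j\le2r_i$, so
$$cP_i\le\sum_{j\sim i}X_{ij}+C\sum_{e\ni i}\sqrt{P_iE_e}+CI\,\mathbf 1_{i=o},\qquad X_{ij}=\alpha_{ji}r_j\langle\dot\nu_i,\nu_j\rangle .\tag{22}$$

Consider a line $e=\{i,j\}$ that is not rough and has $r_i,r_j>0$. Let $\nu_e=\nu_i-\nu_j$. Since $\dot\nu_j\perp\nu_j$,
$$|X_{ji}|\le C\sqrt{P_jD_e}.$$
Moreover, $X_{ij}$ and $X_{ji}$ nearly cancel. Indeed, $\dot\nu_i=\nu_i'-\ell_i\nu_i$, and so
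$$-\langle\dot\nu_i,\nu_j\rangle-\langle\dot\nu_j,\nu_i\rangle=\langle\dot\nu_i-\dot\nu_j,\nu_e\rangle=\langle\nu_e',\nu_e\rangle-\tfrac12(\ell_i+\ell_j)\|\nu_e\|^2 .$$
By (8) and (9), this is at most $2\kappa\|\nu_e\|^2$ in magnitude. Also $|\alpha_{ij}r_i-\alpha_{ji}r_j|\le C\beta r_j$. Hence
$$|X_{ij}+X_{ji}|\le C\kappa D_e+C\beta\sqrt{P_jD_e}.$$

Sum (22) over all $i\notin\mathcal R$ with $r_i>0$. A line with neither end in $\mathcal R$ contributes $X_{ij}+X_{ji}$. A line with $j\in\mathcal R$ contributes $(X_{ij}+X_{ji})-X_{ji}$. Therefore
$$c(P-P_{\mathcal R})\le C\beta(D+P)+C\sqrt{P_{\mathcal R}D}+C\sqrt{PE}+CI .$$
By (21), $\sqrt{P_{\mathcal R}D}\le\beta D+P_{\mathcal R}/\beta\le2\beta Z+C_*I$. Thus $P\le C\beta Z+C\sqrt{PE}+C_*I$. For small $\beta$, absorbing $P$ on the left completes the proof. ∎
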